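# Optimal Parameter-Free Randomized Feasibility Methods for Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function under many convex inequality constraints that are accessed by random sampling. Let $q$ be the contraction rate of random Polyak feasibility steps, $D$ the initial distance to a solution, and $G$ a local Lipschitz constant of the objective. We give a single method that knows none of these quantities, nor any smoothness or strong convexity constant. With $O(T)$ objective subgradients and $O(N)$ sampled constraints, its error is of order
$$LD^{1+\nu}T^{-(1+3\nu)/2}+GD/\sqrt{qN}$$
for every Hölder exponent $\nu\in[0,1]$ with constant $L$. For a smooth and $\mu$-strongly convex objective, the error is of order
$$(G^2/\mu)\big(e^{-\Omega(T\sqrt{\mu/L})}+1/(qN)\big).$$
These rates are optimal in both budgets. They hold once $T$ and $qN$ exceed polylogarithmic thresholds, and adaptation costs no multiplicative logarithm. The domain may be unbounded, and the infeasibility of the output is exponentially small.

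## 1. Introduction

The subject of this paper is the problem
$$\min f(x)\quad\text{subject to } x\in Z:=X\cap Y,\qquad X=\bigcap_{i=1}^m\{x\mid g_i(x)\le 0\}.\tag{P}$$
Here $f$ and the $g_i$ are convex, and $Y\subseteq\mathbb R^n$ admits a cheap projection. When there is one constraint per data point or scenario, even evaluating all constraints is expensive. A randomized feasibility method instead samples one constraint at a time and takes a Polyak step toward it. Under an error bound, each step reduces the expected squared distance to $Z$ by a factor $1-q$. The constant $q$ is rarely known, so it is unclear how many feasibility steps an objective step requires.

**Related Works:** Random feasibility steps go back to Polyak (2001), and Nedić (2011) combined them with subgradient steps. Sublinear rates for prescribed step sizes appear in Nedić and Necoara (2019), Necoara and Singh (2022), and Rajoriya et al. (2025).

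The closest work is Chakraborty and Nedić (2026), cited below as CN. Their Theorem 5.3 uses the DoWG step size (Khaled et al., 2023) and gives the error $O(GD\ln(eD/r)/\sqrt T)$, where $D$ is the diameter of $Y$ and $r$ is an initial estimate of it. The number of samples per iteration must grow for their bound to vanish. Their Theorem 5.5 allows an unbounded $Y$, at the price of a bounded sublevel set and another factor $\ln T$. Neither theorem benefits from smoothness.

For smooth strongly convex $f$, their Theorem 4.4 gives geometric convergence to a tolerance $\epsilon$, using known $L$, $\mu$ and $G$. The contraction factor there is at least $1-\mu\epsilon/(2G^2)$. The iteration count in its proof is therefore of order $G^2\ln(1/\epsilon)/(\mu\epsilon)$.

More is known when the whole feasible set is available. Lan (2015) and Nesterov (2015) adapt to Hölder smoothness, Deng et al. (2024) treat deterministic functional constraints, and Jiang et al. (2026) adapt to growth and smoothness. For an unknown distance and a nonsmooth objective, the noiseless bound of Carmon and Hinder (2022) has a doubly logarithmic overhead. Such an overhead is necessary for noisy objectives (Carmon and Hinder, 2024). In (P), only the constraints are random.

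Our method uses the accelerated level recursion of Lan (2015). It reuses one gradient over many cheap steps, as in gradient sliding (Lan, 2016). It abandons a target level after too much accumulated movement, in the spirit of Goffin and Kiwiel (1999).

**Contributions:** We show that $q$, $D$, $G$, smoothness and quadratic growth can be adapted to simultaneously, with optimal numbers of both subgradients and sampled constraints. The table lists the orders needed for a small error $\epsilon$.

| Objective | CN: subgradients | Here: subgradients | Here: samples |
|---|---|---|---|
| Smooth, strongly convex | $\frac{G^2}{\mu\epsilon}\ln\frac1\epsilon$ | $\sqrt{L/\mu}\,\ln\frac{G^2}{\mu\epsilon}$ | $\frac{G^2}{q\mu\epsilon}$ |
| Smooth, convex | $\frac{G^2D^2}{\epsilon^2}\ln^2\frac{eD}r$ | $\sqrt{LD^2/\epsilon}$ | $\frac{G^2D^2}{q\epsilon^2}$ |
| Nonsmooth, convex | $\frac{G^2D^2}{\epsilon^2}\ln^2\frac{eD}r$ | $\frac{G^2D^2}{\epsilon^2}$ | $\frac{G^2D^2}{q\epsilon^2}$ |

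Our columns omit the additive thresholds in (3) below. The sample counts of CN are their subgradient counts multiplied by $q^{-1}\ln(1/\epsilon)$, even when the batch size is tuned using $q$. Unlike their methods, ours also evaluates $f$.

**Flow of the paper:** Sections 2 and 3 give the assumptions and the feasibility step. Section 4 describes the method and its main lemmas. Sections 5 and 6 state the rates, and Section 7 concludes. Proofs are in the appendices.

**Notation:** The norm is Euclidean, $\Pi_S$ is the projection on $S$, and $d(x)=\operatorname{dist}(x,Z)$. The optimal value is $f^*$ and the solution set is $X^*$. The oracle returns $s(x)\in\partial f(x)$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## 2. Assumptions and Error Bounds

**Assumption 2.1.** The functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex, $Y$ is closed and convex, and $X^*\neq\emptyset$.

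The method receives $x_0\in Y$ and two arbitrary numbers $r,\gamma>0$, which should be thought of as very small. For the analysis, fix $x^*\in X^*$ and $D\ge\max\{r,\|x_0-x^*\|\}$, and put
$$\mathcal B=\{x\in Y\mid \|x-x^*\|\le 800D\}.$$
Since $\mathcal B$ is compact, there are $G\ge\gamma$ and $M_g>0$ bounding the subgradient norms on $\mathcal B$ of $f$ and of the $g_i$, respectively.

**Assumption 2.2.** For a uniform index $\omega$ and some $c>0$, we have $d(x)^2\le c\,\mathbb E[\max\{g_\omega(x),0\}^2]$ for all $x\in\mathcal B$.

This is the error bound of CN, required only locally. We set $q=\min\{1,1/(cM_g^2)\}$.

**Assumption 2.3.** For some $\nu\in[0,1]$ and $L>0$,
$$f(y)\le f(x)+\langle s(x),y-x\rangle+L\|y-x\|^{1+\nu}\qquad\text{for all }x,y\in\mathcal B.$$

This always holds with $\nu=0$ and $L=2G$. Lipschitz gradients give $\nu=1$. The next assumption is used only where stated.

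**Assumption 2.4.** For some $\mu>0$ with $\mu r\le G$, we have $f(u)-f^*\ge\frac\mu2\operatorname{dist}(u,X^*)^2$ for all $u\in Z\cap\mathcal B$.

Strong convexity implies this growth condition, and $\mu r\le G$ can be arranged by enlarging $G$.

If $x\in\mathcal B$, then $\Pi_Z[x]\in\mathcal B$, and hence
$$f^*\le f(\Pi_Z[x])\le f(x)+G\,d(x).\tag{1}$$

## 3. Randomized Feasibility Update

**Algorithm 1 (Randomized feasibility).**

- $\mathrm{Step}(a)$, for $a\in Y$, draws a fresh index $\omega$ and returns a pair $(w,v)$. If $g_\omega(a)\le0$, the pair is $(a,0)$. Otherwise, for some $g'\in\partial g_\omega(a)$,
$$v=g_\omega(a)/\|g'\|,\qquad w=\Pi_Y\big[a-v\,g'/\|g'\|\big].$$
- $\mathrm{Feas}(x,\tau)$ applies $\tau$ successive steps starting from $x$ and returns the last point.

The following facts are standard (Polyak, 2001; CN, Lemma 3.1). Appendix A recalls the proof.

**Lemma 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $u\in Z$.*

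*(a) The pair $(w,v)=\mathrm{Step}(a)$ satisfies $\|w-u\|^2\le\|a-u\|^2-v^2$ and $v\le d(a)$. If $a\in\mathcal B$, then $\mathbb E[v^2]\ge q\,d(a)^2$.*

*(b) The point $y=\mathrm{Feas}(x,\tau)$ satisfies $\|y-u\|\le\|x-u\|$ and $\|y-x\|\le2d(x)$. If $x\in\mathcal B$, the run stays in $\mathcal B$ and $\mathbb E[d(y)^2]\le e^{-q\tau}d(x)^2$.*

## 4. Parameter-free Level Method with Randomized Feasibility

The user chooses a number $T$ of iterations and a batch size $B\ge1$. We write $N=BT$. These are budgets rather than tuning parameters, and $B=1$ is allowed.

A *stage* starts from a nearly feasible *anchor* $\bar x$ and aims at the level $f(\bar x)-h$ for increasing *depths* $h$. The level counter $\ell$ is shared by all stages.

**Algorithm 2 (Stage with anchor $\bar x$, slope $\eta$, and initial depth $h$).** Set $z=\bar x$ and $Q=0$.

1. **New level.** Increase $\ell$ by one and set $\tau_\ell=\lceil N/(8\ell^2)\rceil$.
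2. **Attempt.** Set $x=\bar x$. For $t=1,2,\dots$, perform the following *iteration*.
   - Set $\alpha=2/(t+1)$, $\tilde x=(1-\alpha)x+\alpha z$, and
   $$H=\{u\mid f(\tilde x)+\langle s(\tilde x),u-\tilde x\rangle\le f(\bar x)-h\}.$$
   - Set $w_0=z$. For $i=1,\dots,B$, compute
   $$b_i=\Pi_H[w_{i-1}],\qquad a_i=\Pi_Y[b_i],\qquad (w_i,v_i)=\mathrm{Step}(a_i),$$
   and add $(\|a_i-b_i\|^2+v_i^2)/h^2$ to $Q$.
   - Set $\bar a=\frac1B\sum_i a_i$ and add $\|\bar a-z\|^2/h^2$ to $Q$. Then update
   $$x\leftarrow(1-\alpha)x+\alpha\bar a,\qquad z\leftarrow(z+\bar a+w_B)/3.$$
   - Leave the loop if $tB\ge\tau_\ell$ and $f(x)\le f(\bar x)-3h/4$.
3. **Check.** Compute $y=\mathrm{Feas}(x,\tau_\ell)$. If $f(y)>f(\bar x)-h/2$, the attempt *fails*; go to 2.
4. **Success.** Record $y$. Set $z\leftarrow\Pi_Y[\bar x+8(z-\bar x)]$ and $h\leftarrow8h$, and go to 1.

The stage **halts** immediately if $H=\emptyset$, if $Q>81/\eta^2$, or if some $a_i$ or $w_i$ is farther than $6h/\eta$ from $\bar x$. It returns the next-to-last recorded point, or $\bar x$ if fewer than two points were recorded. It also returns the current depth.

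**Algorithm 3 (Main method).**

1. Set $J=\lceil256\ln N\rceil$, $\kappa=\sqrt{255/256}$, $h_0=\gamma r/(8N)$, and $\ell=0$.
2. Compute $\bar x_0=\mathrm{Feas}(x_0,N)$ and $\eta_0=\max\{\gamma,\|s(\bar x_0)\|\}$.
3. For $k=0,\dots,J-1$, run a stage on $(\bar x_k,\eta_k,h_k)$ and call its output $(\bar x_{k+1},h)$. Set
$$\eta_{k+1}=\kappa\eta_k,\qquad h_{k+1}=\max\{h_0,h/8^4\}.$$
4. Stop early if a $(T+1)$-st iteration is about to begin. Output the latest anchor, denoted by $\hat x$.

A check never uses more samples than the attempt before it. The method therefore uses at most $3N$ sampled constraints, $T+1$ subgradients of $f$, and $3T+1$ values of $f$. It stores a constant number of vectors and projects only on $Y$ and on halfspaces.

Two observations drive the analysis. First, for a feasible anchor, the sets
$$h^{-1}\big(\{u\in Z\mid f(u)\le f(\bar x)-h\}-\bar x\big)$$
shrink as $h$ grows. The dilation in step 4 thus preserves the progress made at smaller depths.

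Second, a failed check shows that the attempt sampled at substantially infeasible points. Its samples then increased $Q$ at the expected rate needed to pay for them. Only logarithmically many attempts are not paid for in this way. All checks can therefore be much longer than $1/q$, although $q$ is unknown.

Let Assumptions 2.1–2.3 hold and let $N\ge2$. Define
$$\Lambda=\ln\frac{eNGD}{\gamma r},\qquad \Delta_k=f(\bar x_k)-f^*,$$
and fix a number $\sigma$ with
$$0<\sigma\le h_0/(4GJ).\tag{2}$$
A run of Feas is *bad* if its input lies in $\mathcal B$ and its output $y$ has $d(y)>\sigma$. The following lemmas are proved in Appendix B.

**Lemma 4.1.** *Consider a stage with input $(\bar x,\eta,h_s)$. Put $\Delta=f(\bar x)-f^*$ and $p=\Pi_Z[\bar x]$. Suppose that*
$$\|\bar x-x^*\|\le2D,\quad d(\bar x)\le\sigma,\quad \eta\le G,\quad h_s\ge h_0,\quad \max\{h_s,32\Delta\}\le128\eta D.$$
*Until a bad run has ended, the following hold.*

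*(a) All depths are at most $\max\{h_s,32\Delta\}$, and all oracle queries lie in $\mathcal B$.*

*(b) If the stage halts, its output $\bar x'$, with gap $\Delta'=f(\bar x')-f^*$, satisfies*
$$d(\bar x')\le\sigma,\qquad\Delta'\le\Delta,\qquad\|\bar x'-x^*\|\le\|\bar x-x^*\|+\sigma\max\{\Delta,0\}/h_0.$$

*(c) In that case, at least one of the following holds:*
$$\Delta'\le\kappa^2\Delta,\qquad\quad\Delta<16h_s,\qquad\quad 2h_0\le\Delta<\eta\operatorname{dist}(p,X^*).$$

**Lemma 4.2.** *Let $\psi_k=4\eta_kD$. Until a bad run has ended, every stage satisfies the hypotheses of Lemma 4.1, $\Delta_k\le\psi_k$, the depths in stage $k$ are at most $32\psi_k$, and $\ell\le C_1\Lambda$ for an absolute constant $C_1$. Under Assumption 2.4, the same holds with $\psi_k=\max\{8\eta_k^2/\mu,\,32h_0\}$.*

**Lemma 4.3.** *Let $\{\psi_k\}$ be either sequence of Lemma 4.2. Let $K\in\{1,\dots,J\}$ be determined by $\bar x_0$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, either a bad run occurs, or the number of iterations begun in stages $0,\dots,K-1$ is at most*
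$$\frac T4+C\left[\Lambda+\sum_{k<K}\Big(\frac{L\psi_k^\nu}{\eta_k^{1+\nu}}\Big)^{\frac2{1+3\nu}}+\frac{G^2\ln(e/\delta)}{qB\,\eta_{K-1}^2}\right].$$

**Lemma 4.4.** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large absolute constant $C_2$. Put $\theta=\exp(-c_0qN/\Lambda^2)$ and suppose that*
$$T\ge C_2\Lambda,\qquad qN\ge C_2\Lambda^3.\tag{3}$$
*Then $\sigma=D\theta$ satisfies (2), and a bad run occurs with probability at most $\theta$.*

We fix such a $C_2$, large enough also for Appendix C.

## 5. Strongly Convex Objective Function

The first theorem needs only quadratic growth.

**Theorem 5.1.** *Let Assumptions 2.1–2.4 and condition (3) hold, and let $\delta\in(0,1)$. With probability at least $1-\delta-\theta$, the output of Algorithm 3 satisfies $d(\hat x)\le D\theta$ and*
$$|f(\hat x)-f^*|\le R_\nu(T)+\frac{CG^2\ln(e/\delta)}{\mu qN},$$
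*where*
$$R_1(T)=\frac{CG^2}{\mu}\exp\Big(-\frac TC\sqrt{\frac\mu L}\Big),\qquad R_\nu(T)=C(\nu)\Big(\frac{L^2}{\mu^{1+\nu}T^{1+3\nu}}\Big)^{\frac1{1-\nu}}\quad\text{for }\nu<1.$$
*The constant $C(\nu)$ depends only on $\nu$.*

The proof is in Appendix C. For $\nu=1$, the linear rate is accelerated and does not depend on a tolerance. For a nonsmooth strongly convex objective, the bound is of order $G^2/(\mu T)+G^2/(\mu qN)$.

## 6. Convex Objective Function with Unknown Smoothness

The same algorithm gives the following rate without a growth condition.

**Theorem 6.1.** *Let Assumptions 2.1–2.3 and condition (3) hold, and let $\delta\in(0,1)$. With probability at least $1-\delta-\theta$, the output of Algorithm 3 satisfies $d(\hat x)\le D\theta$ and*
$$|f(\hat x)-f^*|\le C\left(\frac{LD^{1+\nu}}{T^{(1+3\nu)/2}}+GD\sqrt{\frac{\ln(e/\delta)}{qN}}\right).$$

Neither $Y$ nor any sublevel set needs to be bounded. Choosing $r$ and $\gamma$ too small affects only (3) and $\theta$.

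The bounds of CN are in expectation. Each of their three theorems assumes conditions under which $f$ is bounded below on $Y$, so the next statement applies in all three settings.

**Corollary 6.2.** *Suppose also that $V=f^*-\inf_Yf$ is finite. Then $\mathbb E|f(\hat x)-f^*|$ satisfies the bounds of Theorems 5.1 and 6.1, under their respective hypotheses, with $\ln(e/\delta)$ replaced by $1$ and with $V\theta$ added.*

The terms involving $T$ are the classical optimal rates for methods that project exactly on $Z$ (Nemirovski and Yudin, 1983; see also Lan, 2015). A simple reduction shows that the terms involving $N$ are optimal as well.

**Proposition 6.3.** *Suppose that every constraint query uses a fresh uniform index. For each $m$ and each small $\epsilon>0$, there is a family of problems with one known quadratic objective and with $G\le3$, $D\le2$, $\mu=\epsilon$ and $q=1/(2m)$, having the following property. Any method that achieves $f(\hat x)-f^*\le\epsilon$ and $d(\hat x)\le\epsilon$ with probability $0.8$ on every member needs $\Omega(1/(q\epsilon^2))$ samples.*

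On this family, the lower bound matches both $G^2D^2/(q\epsilon^2)$ and $G^2/(q\mu\epsilon)$.

## 7. Conclusion

A level method with random Polyak steps attains the optimal objective and constraint complexities without knowing the error bound, the scale of the problem, its smoothness, or its quadratic growth constant. The guarantees require exact objective values and the thresholds (3), which we do not claim to be optimal. The absolute constants are large, and we have not evaluated the method numerically.

## A. Missing Proofs of Section 3

*Proof of Lemma 3.1.* If $g_\omega(a)>0$, convexity gives $\langle g',a-u\rangle\ge g_\omega(a)-g_\omega(u)\ge g_\omega(a)$. In particular, $g'\ne0$. Since $\Pi_Y$ is nonexpansive,
$$\|w-u\|^2\le\|a-u\|^2-2v^2+v^2.$$
This is trivial when $g_\omega(a)\le0$. Taking $u=\Pi_Z[a]$ gives $d(w)^2\le d(a)^2-v^2$, so $v\le d(a)$. On $\mathcal B$ we have $v\ge\max\{g_\omega(a),0\}/M_g$, and Assumption 2.2 completes (a).

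For (b), iterate (a). The choice $u=x^*$ keeps the run in $\mathcal B$, and the choice $u=\Pi_Z[x]$ gives $\|y-x\|\le2d(x)$. Each step multiplies the conditional expectation of $d^2$ by at most $1-q$. ∎

## B. Missing Proofs of Section 4

### B.1. Proof of Lemma 4.1

Call a level *safe* if its depth satisfies $h\le\Delta/2$. By (2), every depth satisfies $\eta\sigma\le G\sigma\le h/4$.

*Part (a).* We use induction over the levels. If $h\le128\eta D$, the halting rule keeps all points $a_i,w_i$ that are used within $6h/\eta\le768D$ of $\bar x$. The same bound holds for $z,x,\tilde x$, because they are obtained by convex combinations and by the projected dilation in step 4. These points lie in $Y$, hence in $\mathcal B$. The checks stay in $\mathcal B$ by Lemma 3.1.

If the level succeeds, (1) gives $f^*-G\sigma\le f(y)\le f(\bar x)-h/2$. Therefore
$$h\le4\Delta\quad\text{at every successful level}.\tag{4}$$
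The next depth is at most $32\Delta$, which completes the induction. By (4), a level followed by a successful level is safe.

*A potential for safe levels.* Fix any $x^\circ\in X^*$ and let $E=\|x^\circ-p\|$. For a safe depth $h$, put
$$u_h=p+\frac{2h}\Delta(x^\circ-p)\in Z.$$
Convexity and (1) give $f(u_h)\le f(\bar x)+G\sigma-2h\le f(\bar x)-h$. Thus $u_h$ belongs to every set $H$ formed at this level. The projection inequality and Lemma 3.1 give
$$\|a_i-u_h\|^2\le\|w_{i-1}-u_h\|^2-\|a_i-b_i\|^2,\qquad\|w_i-u_h\|^2\le\|a_i-u_h\|^2-v_i^2.\tag{5}$$
In particular, $a_i$, $w_i$ and $\bar a$ are no farther from $u_h$ than $z$ is.

We use the identity
$$\Big\|\tfrac13\sum_{j=1}^3y_j-u\Big\|^2=\tfrac13\sum_j\|y_j-u\|^2-\tfrac19\sum_{i<j}\|y_i-y_j\|^2.$$
For $z'=(z+\bar a+w_B)/3$, it yields
$$\|z'-u_h\|^2\le\|z-u_h\|^2-\tfrac19\|\bar a-z\|^2-\tfrac13\sum_{i=1}^B\big(\|a_i-b_i\|^2+v_i^2\big).$$
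Hence an iteration does not increase
$$\Psi=\big(\|z-u_h\|^2/h^2+Q/9\big)^{1/2}.$$

Initially, $\Psi\le2E/\Delta+\sigma/h_s$. If the depth $8h$ is also safe, then $u_{8h}=p+8(u_h-p)\in Y$, and
$$\big\|\Pi_Y[\bar x+8(z-\bar x)]-u_{8h}\big\|\le8\|z-u_h\|+7\sigma.$$
Step 4 thus increases $\Psi$ by at most $7\sigma/(8h)$. These increases sum to at most $\sigma/h_s$. Throughout the safe levels,
$$\Psi\le2E/\Delta+2\sigma/h_s.\tag{6}$$

*Part (b).* The claim is trivial if $\bar x'=\bar x$. Otherwise, $\bar x'=\mathrm{Feas}(x,\tau_\ell)$ was recorded at a safe depth $h$. Its value is below $f(\bar x)$, and $d(\bar x')\le\sigma$ because the run was not bad.

The point $x$ is a convex combination of points $a_i$ from that level. Use (5) and (6) with $x^\circ=x^*$, for which $E\le\|\bar x-x^*\|$. This gives
$$\|\bar x'-x^*\|\le\|x-x^*\|\le h\Big(\frac{2E}\Delta+\frac{2\sigma}{h_s}\Big)+\Big(1-\frac{2h}\Delta\Big)E\le\|\bar x-x^*\|+\frac{\sigma\Delta}{h_0}.$$

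*Part (c).* Let $h$ be the final depth, and suppose first that $h>\Delta/2$. If there were fewer than two successes, then $h\le8h_s$, so $\Delta<16h_s$. Otherwise the returned point was recorded at depth $h/64$, so
$$\Delta'\le\Delta-h/128\le\kappa^2\Delta.$$

Now suppose that the final level is safe, so that $\Delta\ge2h_0$. Take $x^\circ=\Pi_{X^*}[p]$, and assume for contradiction that $\Delta\ge\eta E$. Then (6) gives $\Psi\le3/\eta$. None of the halting conditions can hold:

- The set $H$ contains $u_h$.
- Between iterations, $Q\le9\Psi^2\le81/\eta^2$. By (5), the inner loop adds at most $\|z-u_h\|^2/h^2$ to $Q$, so the bound also holds during that loop.
- Every $a_i$ and $w_i$ is within $3h/\eta+2h/\eta+\sigma\le6h/\eta$ of $\bar x$.

This contradiction shows that $\Delta<\eta E$. ∎

### B.2. Proof of Lemma 4.2

Lemma 3.1 gives $\|\bar x_0-x^*\|\le D$. Hence $\gamma\le\eta_0\le G$ and $\Delta_0\le\eta_0D\le GD$. The choice of $J$ gives
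$$\eta_0/N\le\eta_J\le G/\sqrt N.\tag{7}$$
Both sequences $\{\psi_k\}$ therefore satisfy $\psi_k\ge32h_0$ for $k\le J$. They also satisfy $\psi_{k+1}\ge\kappa^2\psi_k$.

For $\psi_k=4\eta_kD$, we prove by induction that
$$d(\bar x_k)\le\sigma,\qquad\|\bar x_k-x^*\|\le(1+k/J)D,\qquad\Delta_k\le\psi_k,\qquad h_k\le\psi_k/32.\tag{8}$$
These relations hold for $k=0$ unless the initial run is bad. They imply the hypotheses of Lemma 4.1, whose part (a) bounds the depths by $32\psi_k$.

Part (b) propagates the first two relations, since $\sigma\Delta_k/h_0\le\sigma GD/h_0\le D/J$. The three alternatives in part (c) bound $\Delta_{k+1}$ by $\kappa^2\psi_k$, by $16h_k\le\psi_k/2$, and by $2\eta_kD=\psi_k/2$, respectively. Each bound is at most $\psi_{k+1}$. Finally,
$$h_{k+1}\le\max\{h_0,\psi_k/128\}\le\psi_{k+1}/32.$$

All depths lie in $[h_0,128GD]$. A success multiplies the depth by $8$, and a change of stage divides it by at most $8^4$. There are thus at most $4J+\log_8(128GD/h_0)$ successes. Each stage has at most one further level, so $\ell\le C_1\Lambda$.

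Now let Assumption 2.4 hold, and put $E_k=\operatorname{dist}(\Pi_Z[\bar x_k],X^*)$. If $\Delta_k\ge h_0$, then (1) gives $\frac\mu2E_k^2\le\Delta_k+G\sigma\le2\Delta_k$, that is,
$$E_k\le2\sqrt{\Delta_k/\mu}.\tag{9}$$
If $\Delta_0>32h_0$, then $\Delta_0\le\eta_0(E_0+\sigma)\le\eta_0E_0+\Delta_0/128$, and (9) gives $\Delta_0\le8\eta_0^2/\mu$. Hence $\Delta_0\le\psi_0$ for the second sequence as well.

By (9), the third alternative of Lemma 4.1(c) now gives $\Delta_k<4\eta_k^2/\mu\le\psi_k/2$. The rest of the induction for the last two relations in (8) is unchanged. ∎

### B.3. Proof of Lemma 4.3

We count separately the last attempt of each level and the earlier attempts, all of which failed. The bounds also apply to a stage cut off by the iteration limit.

*Last attempts.* Fix an attempt at depth $h$. For its $j$-th iteration, put $\alpha_j=2/(j+1)$ and
$$\rho_j=\|\bar a-z\|,\qquad\beta_j=\frac1B\sum_i\|a_i-b_i\|,\qquad e_j=f(x)-f(\bar x)+h.$$
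Here $z$ is taken before its update and $x$ after its update.

The linearization of $f$ at $\tilde x$ is a minorant of $f$. Since $b_i\in H$, its value at $\bar a$ is at most $f(\bar x)-h+G\beta_j$. Also, $\|x-\tilde x\|=\alpha_j\rho_j$. Assumption 2.3 gives
$$e_j\le(1-\alpha_j)e_{j-1}+\alpha_jG\beta_j+L(\alpha_j\rho_j)^{1+\nu}.$$
Multiplying by $j(j+1)/2$ and summing, we obtain
$$\frac{t(t+1)}2e_t\le G\sum_{j\le t}j\beta_j+2L\sum_{j\le t}j^{1-\nu}\rho_j^{1+\nu}.$$
Let $Q'$ be the increase of $Q$ over these $t$ iterations. Then $\sum_j\rho_j^2\le h^2Q'$ and $\sum_j\beta_j^2\le h^2Q'/B$. Hölder's inequality yields
$$\frac{e_t}h\le2G\sqrt{\frac{Q'}{Bt}}+\frac{4Lh^\nu(Q')^{(1+\nu)/2}}{t^{(1+3\nu)/2}}.$$

Suppose that the attempt begins exactly $t+1$ iterations. Then $tB<\tau_\ell$ or $e_t>h/4$. In the latter case, one of the two terms above exceeds $1/8$. In both cases,
$$t\le\frac{\tau_\ell}B+\frac{256G^2Q'}B+(32L)^{\frac2{1+3\nu}}\,h^{\frac{2\nu}{1+3\nu}}\,(Q')^{\frac{1+\nu}{1+3\nu}}.\tag{10}$$

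Over the last attempts of stage $k$, the quantities $Q'$ sum to at most $81/\eta_k^2$, because each excludes the final iteration of its attempt. The depths increase geometrically, so they sum to at most $64\psi_k$. The exponents of $h$ and $Q'$ in (10) add up to one. By Hölder's inequality, the last two terms of (10) contribute at most
$$\frac{CG^2}{B\eta_k^2}+C\Big(\frac{L\psi_k^\nu}{\eta_k^{1+\nu}}\Big)^{\frac2{1+3\nu}}\tag{11}$$
over the whole stage. Over all stages, we also have
$$\sum_\ell\Big(1+\frac{\tau_\ell}B\Big)\le2C_1\Lambda+\frac T4,\qquad\sum_{k<K}\frac1{\eta_k^2}\le\frac{256}{\eta_{K-1}^2}.\tag{12}$$

*Failed attempts.* Suppose that an attempt fails after $t$ iterations. By Lemma 3.1,
$$h/4<f(y)-f(x)\le2G\,d(x).$$
The point $x$ is a convex combination of the $tB$ points $a_i$ of this attempt. A point from iteration $j$ has weight $2j/(t(t+1)B)\le2/(tB)$. Since $d^2$ is convex,
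$$tB\le128G^2\sum d(a_i)^2/h^2,$$
where the sum runs over the attempt.

Let $W$ be the sum of $d(a_i)^2/h^2$ over all inner steps executed in stages $k<K$ before any bad run. The failed attempts then use at most $128G^2W/B$ iterations.

To bound $W$, condition on $\bar x_0$. For each of these steps put $\xi=v_i^2/h^2$, and let $M=49/\eta_{K-1}^2$. In stage $k$ we have $v_i\le d(a_i)\le6h/\eta_k+\sigma\le7h/\eta_k$. Thus $0\le\xi\le49/\eta_k^2\le M$.

The inequality $e^{-u}\le1-u/2$ on $[0,1]$ and Lemma 3.1 give
$$\mathbb E\big[e^{-\xi/M}\mid\text{past}\big]\le\exp\Big(-\frac{q\,d(a_i)^2}{2Mh^2}\Big).$$
Hence the exponential of the partial sums of $\big(q\,d(a_i)^2/(2h^2)-\xi\big)/M$ is a nonnegative supermartingale starting at $1$. There are at most $N$ inner steps. By optional stopping and Markov's inequality, with probability at least $1-\delta$,
$$qW/2\le\sum\xi+M\ln(1/\delta).$$

Before each executed inner step of stage $k$ we have $Q\le81/\eta_k^2$. That stage therefore contributes at most $130/\eta_k^2$ to $\sum\xi$. By (12),
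$$W\le\frac{C\ln(e/\delta)}{q\,\eta_{K-1}^2}.$$
Combining this with (11), (12) and $q\le1$ proves the lemma. ∎

### B.4. Proof of Lemma 4.4

Let $\tau_*=N/(8C_1^2\Lambda^2)$ and $c_0=1/(64C_1^2)$, so that $e^{-q\tau_*}=\theta^8$. Condition (3) gives $\theta\le e^{-c_0C_2\Lambda}$. Since $J\le257\Lambda$, a large enough $C_2$ ensures that
$$\theta\le\frac{\gamma r}{32NGDJ},\qquad(T+1)\,800^2\,\theta^5\le1.$$
The first inequality is (2) for $\sigma=D\theta$.

By Lemma 4.2, every run not preceded by a bad run has length at least $\tau_*$ and starts in $\mathcal B$, where $d\le800D$. By Lemma 3.1 and Markov's inequality, its conditional probability of being bad is at most
$$(800D)^2\theta^8/\sigma^2=800^2\theta^6.$$
There are at most $T+1$ runs, so a union bound completes the proof. ∎

## C. Missing Proofs of Sections 5 and 6

### C.1. Proofs of Theorems 5.1 and 6.1

Take $\sigma=D\theta$, and let $\epsilon$ be the right-hand side of the asserted error bound. Use the second sequence of Lemma 4.2 for Theorem 5.1 and the first for Theorem 6.1.

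We have $\gamma r\le GD$, and Assumption 2.4 gives $\gamma r\le G^2/\mu$. By (7), large enough constants in $\epsilon$ ensure that $\epsilon\ge\psi_J\ge32h_0$. Let $K\le J$ be the least index with $\psi_K\le\epsilon$. This index is determined by $\bar x_0$.

With probability at least $1-\delta-\theta$, no run is bad and, if $K\ge1$, the bound of Lemma 4.3 holds. We work on this event. Then $d(\hat x)\le D\theta$, and (1) gives
$$f(\hat x)-f^*\ge-G\sigma\ge-h_0\ge-\epsilon.$$

The anchor values never increase, and $\Delta_K\le\psi_K\le\epsilon$ once $\bar x_K$ is produced. It remains to show that the first $K$ stages finish, and we may assume $K\ge1$.

We show that each of the three bracketed terms in Lemma 4.3, multiplied by the constant in front, is at most $T/5$. The total is then less than $T$, so the method cannot have been cut off during these stages. For the first term, this follows from (3).

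*Theorem 5.1.* For $k<K$ we have $\psi_k>\epsilon\ge32h_0$, so $\eta_k^2=\mu\psi_k/8$. The second and third terms are at most
$$C\sum_{k<K}\Big(\frac{L^2}{\mu^{1+\nu}\psi_k^{1-\nu}}\Big)^{\frac1{1+3\nu}}\qquad\text{and}\qquad T\cdot\frac{8G^2\ln(e/\delta)}{\mu qN\epsilon}.$$
The third term is small enough by the choice of $\epsilon$.

For $\nu<1$, the sum is geometric and is at most a $\nu$-dependent multiple of $(L^2/(\mu^{1+\nu}\epsilon^{1-\nu}))^{1/(1+3\nu)}$. This is small enough because $\epsilon\ge R_\nu(T)$.

For $\nu=1$, the sum equals $K\sqrt{L/\mu}$. From $\epsilon<\psi_{K-1}\le8G^2\kappa^{2(K-1)}/\mu$ we get
$$K\le256\ln\frac{8eG^2}{\mu\epsilon}.$$
This is small enough because $\epsilon\ge R_1(T)$.

*Theorem 6.1.* Here $\eta_k=\psi_k/(4D)$ and $\psi_{K-1}>\epsilon$. Since $2/(1+3\nu)\in[1/2,2]$, the sum is geometric with ratio bounded away from one, uniformly in $\nu$. The second and third terms are at most
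$$C\Big(\frac{LD^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}\qquad\text{and}\qquad T\cdot\frac{16G^2D^2\ln(e/\delta)}{qN\epsilon^2}.$$
Both are small enough when the absolute constant in $\epsilon$ is large. ∎

### C.2. Proof of Corollary 6.2

All anchors lie in $Y$ and their values never increase. Hence $-V\le f(\hat x)-f^*\le\Delta_0\le GD$ surely.

The negative part of $f(\hat x)-f^*$ is at most $h_0$ unless a run is bad, so its expectation is at most $h_0+V\theta$. For the positive part, integrate the tail bound of the relevant theorem over $[0,GD]$. The term $\delta$ gives the stated bound with a larger constant, and the term $\theta$ contributes $GD\theta=G\sigma\le h_0$. As in Appendix C.1, $h_0$ is absorbed in the term involving $N$. ∎

### C.3. Proof of Proposition 6.3

We use the following classical result (Nemirovski and Yudin, 1983; for a proof in this form, see Garg et al., 2021). In sufficiently high dimension, a randomized first-order method that finds an $\epsilon$-minimizer of every $1$-Lipschitz convex function $\varphi$ over the unit ball, with probability $2/3$, needs $\Omega(\epsilon^{-2})$ queries.

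After one query, we may assume $\varphi(0)=0$. In the variables $(x,\zeta)$, start from the origin and take
$$Y=\{\|x\|\le1\}\times[-1,1],\qquad f=\zeta+\tfrac\epsilon2(\|x\|^2+\zeta^2),$$
$$g_1=\varphi(x)-\zeta,\qquad g_i\equiv-1\quad(i\ge2).$$
The point $(x,\max\{\zeta,\varphi(x)\})$ is feasible. Thus $c=m$ and $M_g=\sqrt2$ are valid, and $q=1/(2m)$. The stated values of $G$, $D$ and $\mu$ are immediate.

We have $f^*\le\min\varphi+\epsilon$, where the minimum is over the unit ball. An output $(x,\zeta)$ with the stated accuracy therefore satisfies
$$\varphi(x)\le\zeta+\sqrt2\,\epsilon\le\min\varphi+4\epsilon.$$
Among $N$ samples, the index $1$ appears $2qN$ times in expectation. It thus appears at most $20qN$ times with probability at least $0.9$.

Simulating the method and stopping it beyond that count finds a $4\epsilon$-minimizer of $\varphi$ with probability at least $0.7$, using at most $20qN+1$ queries. Hence $qN=\Omega(\epsilon^{-2})$. ∎
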